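# Short Proofs of the Frobenius Error Bounds for Tensor-Train Cross Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross approximation assembles a tensor train from a few entries of a tensor. Qin, Lidiak, Gong, Tang, Wakin and Zhu showed that its Frobenius error need not grow exponentially with the order. We derive their guarantees from two elementary identities. A telescoping identity gives their existence theorem, with an explicit factor that is linear in the order. A three-term matrix identity gives their theorems on arbitrary interpolation sets, for exact and noisy measurements at once. It replaces all the CUR perturbation theory in the original argument, and the resulting bound does not involve the conditioning of the intersection matrices.

## 1 Introduction

The tensor train (TT) format [2] stores a tensor of order $N$ as a chain of $N$ small factors. TT cross approximation [3] reads these factors off selected entries, which is useful when the full tensor cannot be measured. Because the factors are multiplied together, small local errors could in principle compound exponentially.

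Savostyanov [4] and Osinsky [5] proved entrywise bounds that avoid this growth. Qin et al. [1] obtained bounds in the Frobenius norm, which have since been used in quantum learning [6]. Their Theorem 2 says that good interpolation sets exist. Their Theorems 3 and 4 treat arbitrary sets, with exact and noisy measurements respectively.

All three proofs in [1] run along a balanced tree. For arbitrary sets, each node compares the computed approximation with a truncated matrix cross approximation, and then compares that with an untruncated one. The untruncated approximation is controlled by the perturbation theory of Hamm and Huang [7]. This takes two auxiliary theorems and five lemmas, and it brings the norms of the untruncated pseudoinverses into the bound.

> **Question:** Can these guarantees be proved directly, without a perturbation theory for matrix cross approximation?

They can. For arbitrary sets we keep the induction by halving, but prove its step from a single identity (Lemma 1), with no intermediate cross approximations. For the existence theorem we dispense with the tree and add up $N-1$ residuals. The only outside facts we use are the singular value decomposition (SVD) with its basic properties, the Cauchy–Binet formula and Schur's determinant formula.

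Section 2 gives the matrix identity, and Section 3 states the tensor bounds. Section 4 uses an example to settle how the constant in [1, Theorems 3 and 4] must be read. Section 5 concludes, and the appendices contain the remaining proofs.

**Notation:** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i(A)$ for the $i$-th largest singular value, and $A(I,J)$ for a submatrix. The matrix $[A]_\tau$ is obtained from $A$ by setting its singular values below $\tau$ to zero, and $\dagger$ denotes the pseudoinverse. Throughout, $[d]=\{1,\dots,d\}$, $N\ge2$ and $L=\lceil\log_2N\rceil$.

## 2 Cross Approximation for Matrices

A matrix cross approximation multiplies sampled columns $X$, a pseudoinverse of the intersection matrix $B$, and sampled rows $Y$. Suppose that $X\approx PB$ and $Y\approx BQ$ for some $P,Q$ of moderate norm. Then the product is close to $P[B]_\tau Q$, whatever caused the errors in $X$ and $Y$.

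**Lemma 1.** *Let $\tau\ge0$ and $Z=[B]_\tau^\dagger$. If $\|P\|,\|Q\|\le a$ and $\|X-PB\|_F,\|Y-BQ\|_F\le u$, then*
$$\|XZY-P[B]_\tau Q\|_F\le 2au+\|Z\|u^2 .$$

**Proof.** Write $X=PB+E$ and $Y=BQ+F$. By the SVD, $BZB=[B]_\tau$, and $BZ$ and $ZB$ are orthogonal projections. Now take norms in
$$XZY-P[B]_\tau Q=P(BZ)F+E(ZB)Q+EZF.\qquad\blacksquare$$

Since $\|Z\|\le1/\tau$, the threshold trades a truncation error proportional to $\tau$ against the term $u^2/\tau$. For a single matrix, this trade-off and the use of submatrices of the singular vectors go back to Goreinov, Tyrtyshnikov and Zamarashkin [8]. Related estimates appear in [7, 9, 10]. What matters here is that $X$ and $Y$ need not be submatrices of anything, so they can themselves be noisy tensor trains.

## 3 Cross Approximation for Tensor Train Decomposition

### 3.1 Unfoldings and the Cross Approximation

Let $\mathcal T\in\mathbb R^{d_1\times\cdots\times d_N}$ be nonzero. For $1\le k<N$, its unfolding $T^{\langle k\rangle}$ has rows indexed by $(i_1,\dots,i_k)$ and columns indexed by $(i_{k+1},\dots,i_N)$. Fix ranks $r_k\ge1$, let $S_k$ be a best rank-$r_k$ approximation of $T^{\langle k\rangle}$, and put
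$$r=\max_k r_k,\qquad \epsilon=\max_k\|T^{\langle k\rangle}-S_k\|_F .$$
We may assume $r_k\le\operatorname{rank}T^{\langle k\rangle}$, since lowering $r_k$ to that rank increases neither $r$ nor $\epsilon$.

Choose a set $I^{\le k}$ of rows and a set $I^{>k}$ of columns of each unfolding. No nestedness is assumed. The sets $I^{\le0}$ and $I^{>N}$ consist of the empty multi-index. The measurements are entries of $\widetilde{\mathcal T}=\mathcal T+\mathcal E$, where $\mathcal E$ is the noise. Define
$$G_k(i)=\widetilde{\mathcal T}(I^{\le k-1},i,I^{>k}),\qquad U_k=\widetilde T^{\langle k\rangle}(I^{\le k},I^{>k}),\qquad Z_k=[U_k]_{\tau_k}^\dagger .$$
The TT cross approximation is
$$\widehat{\mathcal T}(i_1,\dots,i_N)=G_1(i_1)Z_1G_2(i_2)\cdots Z_{N-1}G_N(i_N).$$

### 3.2 Blocks and Partial Products

For $0\le p<q\le N$, let $T_{p,q}$ be the restriction of $\mathcal T$ to $I^{\le p}\times[d_{p+1}]\times\cdots\times[d_q]\times I^{>q}$. Let $\widehat T_{p,q}$ be the array of the same shape with slices
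$$G_{p+1}(i_{p+1})Z_{p+1}\cdots Z_{q-1}G_q(i_q).$$
Thus $T_{0,N}=\mathcal T$ and $\widehat T_{0,N}=\widehat{\mathcal T}$. In products we unfold arrays at the index being contracted, which leaves Frobenius norms unchanged.

For $p<k<q$, put
$$\mathsf R=I^{\le p}\times[d_{p+1}]\times\cdots\times[d_k],\qquad \mathsf C=[d_{k+1}]\times\cdots\times[d_q]\times I^{>q}.$$
Directly from the definitions,
$$T_{p,q}=T^{\langle k\rangle}(\mathsf R,\mathsf C),\qquad T_{p,k}=T^{\langle k\rangle}(\mathsf R,I^{>k}),\qquad T_{k,q}=T^{\langle k\rangle}(I^{\le k},\mathsf C),\tag{1}$$
$$\widehat T_{p,q}=\widehat T_{p,k}\,Z_k\,\widehat T_{k,q}.\tag{2}$$

### 3.3 Error Analysis with Exact Measurements

Here $\mathcal E=0$ and $\tau_k=0$. When the $U_k$ are invertible, put
$$\kappa=\max_k\max\{\|T_{0,k}U_k^{-1}\|,\ \|U_k^{-1}T_{k,N}\|\}.$$
We have $\kappa\ge1$, because $T_{0,k}U_k^{-1}$ contains an identity matrix.

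Theorem 2 of [1] asserts that, for sufficiently small $\epsilon$, some choice of sets gives
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\frac{(3\kappa)^L-1}{3\kappa-1}(r+1)\epsilon .\tag{3}$$
The meaning given there to "sufficiently small" is
$$\|(\widehat T_{0,k}-T_{0,k})U_k^{-1}\|\le\kappa\quad\text{for all }k.\tag{4}$$
(In [1] the partial product $\widehat T_{0,k}$ is identified with $\widehat T^{\langle k\rangle}(:,I^{>k})$; see Appendix B.1 of that paper.)

**Theorem 1.** *There are interpolation sets, with each $U_k$ invertible of size $r_k$, such that*
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\Big(1+\sum_{k=1}^{N-2}\|\widehat T_{0,k}U_k^{-1}\|\Big)(r+1)\epsilon .$$
*The factor in parentheses is $1$ for $N=2$. Under (4) it is at most $1+(2N-5)\kappa$ for $N\ge3$. In particular, (4) implies (3).*

Appendix B contains the proof. Its telescoping is adapted from Savostyanov [4, Theorem 3], who used it in the entrywise norm for nested sets. Working with partial products makes nestedness unnecessary, so each unfolding can be given its own best cross. Hayes, Qiu and Shi [11] also bound the Frobenius error by a sum over unfoldings, for a variant whose middle factors use the full unfoldings. They treat the present format for nested sets.

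Condition (4) refers to the chosen sets. Appendix B.3 shows that "sufficiently small" can instead be given a meaning that depends only on $\mathcal T$ and the ranks.

### 3.4 Error Analysis with Arbitrary Sets and Noisy Measurements

Now let $\mathcal E$ be arbitrary, so that exact measurements are the case $\mathcal E=0$. Take any sets such that
$$\operatorname{rank}S_k(I^{\le k},I^{>k})=r_k\quad\text{for all }k.\tag{5}$$
With compact SVDs $S_k=W_k\Sigma_kV_k^\top$, define
$$a=\max_k\max\{\|W_k(I^{\le k},:)^\dagger\|,\ \|V_k(I^{>k},:)^\dagger\|\},\qquad \bar\epsilon=\epsilon+\|\mathcal E\|_F .$$
Submatrices of $W_k$ and $V_k$ have norm at most $1$, so $a\ge1$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$.

**Theorem 2.** *Assume (5), and set*
$$\lambda=2a(1+r^{1/4}),\qquad \tau_k=(5\lambda^{\nu(k)}-2)\,r^{-1/4}\,\bar\epsilon .$$
*Then*
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le5a\lambda^{L}\,\bar\epsilon .$$

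No smallness of $\bar\epsilon$ is required. For comparison, let $c=\max_k\|U_k^\dagger\|$. Theorems 3 and 4 of [1] state that suitable thresholds give
$$\|\mathcal T-\widehat{\mathcal T}\|_F\lesssim(a^2r+a^2cr\bar\epsilon+a^2c^2\bar\epsilon^2)^{L-1}(a^2\bar\epsilon+a^2c\bar\epsilon^2+a^2c^2\bar\epsilon^3).\tag{6}$$
The last term is printed with $\bar\epsilon^2$ in their Theorem 4, but we do not need that term in either form.

The symbol $\lesssim$ has to allow a constant inside the power, since otherwise (6) is false (Section 4). The proofs in [1] do produce such a constant. They have separate parameters for the $W_k$ and the $V_k$, and when both are bounded by $a$ the base is $1+2a+a^2r$ plus nonnegative terms in $c\bar\epsilon$. The next statement therefore contains both theorems.

**Corollary 3.** *Assume (5), and let $\alpha=\max\{\lambda,a^2r\}$. For suitable thresholds,*
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le80\,\alpha^{L-1}(a^2\bar\epsilon+a^2c\bar\epsilon^2),$$
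*and the term containing $c$ can be omitted if $N\ge3$. One always has $\alpha\le1+2a+a^2r\le4a^2r$. If $r\ge5$, then $\alpha=a^2r$.*

Appendix C proves Theorem 2 and Corollary 3. The halving scheme comes from [4]. Truncated pseudoinverses were used in [5] to obtain an entrywise bound free of condition numbers, and thresholds tied to the current error level appear in [1].

## 4 An Example

Let $N=2m$, $d_k=2$ and $D=\operatorname{diag}(1,t)$ with $0<t<1$. Set
$$\mathcal T(i_1,\dots,i_N)=\prod_{j=1}^mD(i_{2j-1},i_{2j}).$$
Take $r_k=1$ and $\mathcal E=0$, and let every interpolation set consist of the multi-index $(1,\dots,1)$.

The even unfoldings have rank one. The odd unfoldings have nonzero singular values $s$ and $ts$, where $s=(1+t^2)^{(m-1)/2}$. Condition (5) holds and $c=1$. As $t\to0$ we have $a\to1$ and $\epsilon/t\to1$, so the right side of (6) is $(1+o(1))t$.

On the other hand, $G_k(2)=0$ for every $k$. For any thresholds, $\widehat{\mathcal T}$ therefore vanishes away from $(1,\dots,1)$, and it misses $m$ entries equal to $t$. The error is at least $t\sqrt{N/2}$. Hence no constant independent of $N$, placed only in front of (6), can suffice.

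## 5 Conclusion and Outlook

The Frobenius guarantees of [1] follow from a telescoping sum and from Lemma 1. The first replaces the factor $(3\kappa)^{L-1}$ by one of order $N\kappa$. The second treats model error, noise and accumulated error alike. It lowers the growth per level from order $a^2r$ to order $ar^{1/4}$ and removes $c$ from it. We do not know whether some choice of thresholds gives, for every $\bar\epsilon$, a bound of the form $\operatorname{poly}(N,a,r)\,\bar\epsilon$.

## Appendix A. Review of the Existence of a Good Matrix Cross

The following lemma and its proof are due to Zamarashkin and Osinsky [12]. The lemma is quoted without proof in [1]. We need it only for the results of Section 3.3.

**Lemma 2.** *Let $A$ have rank at least $\rho\ge1$ and singular values $\sigma_i$. Some invertible $\rho\times\rho$ submatrix $A(I,J)$ has a residual $H_{I,J}=A-A(:,J)A(I,J)^{-1}A(I,:)$ with*
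$$\|H_{I,J}\|_F^2\le(\rho+1)^2\sum_{i>\rho}\sigma_i^2 .$$

**Proof.** Let $s_j$ be the sum of the squared $j\times j$ minors of $A$. By Cauchy–Binet, $s_j$ is the $j$-th elementary symmetric polynomial in the $\sigma_i^2$. The largest of any $\rho+1$ distinct indices exceeds $\rho$, so $s_{\rho+1}\le s_\rho\sum_{i>\rho}\sigma_i^2$.

The entry $H_{I,J}(i,j)$ vanishes if $i\in I$ or $j\in J$. Otherwise Schur's formula gives
$$\det A(I,J)\cdot H_{I,J}(i,j)=\pm\det A(I\cup\{i\},J\cup\{j\}).$$
Each minor of size $\rho+1$ arises in this way at most $(\rho+1)^2$ times. Summing over the invertible submatrices,
$$\sum_{I,J}\frac{(\det A(I,J))^2}{s_\rho}\,\|H_{I,J}\|_F^2\le(\rho+1)^2\frac{s_{\rho+1}}{s_\rho}\le(\rho+1)^2\sum_{i>\rho}\sigma_i^2 .\tag{7}$$
The weights on the left sum to one, so some pair $(I,J)$ satisfies the bound. $\blacksquare$

## Appendix B. Proof of Theorem 1

### B.1 Overview of the Analysis

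We pass from $\mathcal T$ to $\widehat{\mathcal T}$ by inserting the crosses one at a time, from left to right. Each insertion costs a submatrix of one residual, multiplied by the part of the train already built.

### B.2 Main Proof

Apply Lemma 2 to each unfolding separately. The residuals $H_k=T^{\langle k\rangle}-T_{0,k}U_k^{-1}T_{k,N}$ then satisfy $\|H_k\|_F\le\eta$, where $\eta=(r+1)\epsilon$. Put $\Phi_0=1$ and $\Phi_k=\widehat T_{0,k}U_k^{-1}$.

**Error of one insertion.** Fix $1\le q\le N$. Since the measurements are exact, (2) gives $\widehat T_{0,k}=\Phi_{k-1}T_{k-1,k}$. Hence, for $1\le k<q$,
$$\Phi_{k-1}T_{k-1,q}-\Phi_kT_{k,q}=\Phi_{k-1}\big(T_{k-1,q}-T_{k-1,k}U_k^{-1}T_{k,q}\big).$$
By (1), the bracket is a reshaped submatrix of $H_k$. The difference therefore has Frobenius norm at most $\eta\|\Phi_{k-1}\|$.

**Error of the whole train.** The left sides add up to $T_{0,q}-\widehat T_{0,q}$, so
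$$\|T_{0,q}-\widehat T_{0,q}\|_F\le\eta\sum_{k=0}^{q-2}\|\Phi_k\|.\tag{8}$$
The case $q=N$ is the first assertion, and for $N=2$ it is already (3).

Let $N\ge3$. We have $\|\Phi_1\|\le\kappa$ because $\widehat T_{0,1}=T_{0,1}$, and (4) gives $\|\Phi_k\|\le2\kappa$ for all $k$. The sum in (8) is thus at most $1+(2N-5)\kappa$. Finally,
$$2N-5\le2^{L+1}-5\le3+3^2+\dots+3^{L-1}.$$
The second inequality is an equality at $L=2$, and it persists because $2^{L+1}\le3^L$ for $L\ge2$. Since $\kappa\ge1$, we obtain $1+(2N-5)\kappa\le\sum_{l=0}^{L-1}(3\kappa)^l$, which proves (3). $\blacksquare$

### B.3 A Smallness Condition That Does Not Refer to the Sets

This supplement is not used elsewhere.

**Proposition 4.** *Let $M=(d_1\cdots d_N)^r$. If $16N(r+1)\sqrt M\,\epsilon\le\min_k\sigma_{r_k}(T^{\langle k\rangle})$, then some cross approximation with exact measurements and $\tau_k=0$ satisfies (3).*

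**Proof.** Theorem 1 covers $N=2$, so let $N\ge3$. For each unfolding, the sum (7) has at most $M$ terms. Discard those of weight below $1/(5M)$. At least $4/5$ of the weight remains, so some remaining cross has
$$\|H_k\|_F\le\eta:=\tfrac98(r+1)\epsilon,\qquad |\det U_k|\ge\frac{\sigma_1\cdots\sigma_{r_k}}{\sqrt{5M}},$$
where $\sigma_i=\sigma_i(T^{\langle k\rangle})$. Since $\sigma_i(U_k)\le\sigma_i$, we get $\|U_k^{-1}\|\le\sqrt{5M}/\sigma_{r_k}$. The hypothesis then gives $N\eta\|U_k^{-1}\|\le1/6$.

By (8), $\|\Phi_q\|\le\kappa+\frac16\max_{k<q}\|\Phi_k\|$ for $1\le q<N$. By induction, $\|\Phi_q\|\le\frac65\kappa$. Using (8) once more,
$$\|\mathcal T-\widehat{\mathcal T}\|_F\le\big(1+\tfrac65(N-2)\kappa\big)\eta\le\big(1+\tfrac32(N-2)\kappa\big)(r+1)\epsilon .$$
The last factor in parentheses is at most $1+3\kappa$ for $N=3$ and at most $1+(2N-5)\kappa$ for $N\ge4$. So (3) follows as before. $\blacksquare$

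## Appendix C. Proofs of Theorem 2 and Corollary 3

**Error of joining two blocks.** Let $p<k<q$. Suppose that $\widehat T_{p,k}$ and $\widehat T_{k,q}$ are within $\delta$ of $T_{p,k}$ and $T_{k,q}$ in the Frobenius norm, and put $u=\delta+2a\bar\epsilon$. We show that
$$\|T_{p,q}-\widehat T_{p,q}\|_F\le3a^2\bar\epsilon+a^2\sqrt r\,\tau_k+2au+\|Z_k\|u^2 .\tag{9}$$

Drop the subscript $k$ from $S,W,V,U,\tau$, and write $I=I^{\le k}$ and $J=I^{>k}$. With $\mathsf R,\mathsf C$ as in (1), set
$$P=W(\mathsf R,:)\,W(I,:)^\dagger,\qquad Q=\big(V(\mathsf C,:)\,V(J,:)^\dagger\big)^\top .$$
Both have norm at most $a$. By (5), $W(I,:)$ and $V(J,:)$ have full column rank, so
$$P\,S(I,J)=S(\mathsf R,J),\qquad S(I,J)\,Q=S(I,\mathsf C),\qquad P\,S(I,J)\,Q=S(\mathsf R,\mathsf C).$$
By (1), these three matrices are within $\epsilon$ of $T_{p,k}$, $T_{k,q}$ and $T_{p,q}$ respectively.

We also have $\|U-S(I,J)\|_F\le\bar\epsilon$. By the Eckart–Young theorem, the singular values of $U$ after the $r$-th have Euclidean norm at most $\bar\epsilon$. Truncation removes at most $r$ others, each smaller than $\tau$, so $\|U-[U]_\tau\|_F\le\bar\epsilon+\sqrt r\,\tau$. The triangle inequality now gives
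$$\|\widehat T_{p,k}-PU\|_F,\ \ \|\widehat T_{k,q}-UQ\|_F\ \le\ \delta+\epsilon+a\bar\epsilon\ \le\ u,$$
$$\|T_{p,q}-P[U]_\tau Q\|_F\le\epsilon+a^2(2\bar\epsilon+\sqrt r\,\tau).$$
Apply Lemma 1 with $B=U$ to the product (2) and add the last estimate. This proves (9).

**Error of the whole train.** Let $\delta_l=(5\lambda^l-4)a\bar\epsilon$. We prove by induction on $l$ that
$$\|T_{p,q}-\widehat T_{p,q}\|_F\le\delta_l\qquad\text{whenever }2^l\text{ divides }p\text{ and }0<q-p\le2^l .$$
For $l=0$ the difference is a subarray of $-\mathcal E$, and $\|\mathcal E\|_F\le\delta_0$.

For the step from $l$ to $l+1$, we may assume $q-p>2^l$, because $\delta_l\le\delta_{l+1}$. Split at $k=p+2^l$. Then $\nu(k)=l$, and the induction hypothesis applies to both halves. In (9) we have
$$u=(5\lambda^l-2)a\bar\epsilon,\qquad \tau_k=\frac{u}{ar^{1/4}} .$$
Thus $a^2\sqrt r\,\tau_k=ar^{1/4}u$. Also $\|Z_k\|u^2\le ar^{1/4}u$, which is trivial if $u=0$ and otherwise follows from $\|Z_k\|\le1/\tau_k$. Since $\lambda\ge4a$ and $a\ge1$, the right side of (9) is at most
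$$3a^2\bar\epsilon+\lambda u=(5\lambda^{l+1}-2\lambda+3a)\,a\bar\epsilon\le\delta_{l+1}.$$
Taking $p=0$, $q=N$ and $l=L$ proves Theorem 2. $\blacksquare$

**Proof of Corollary 3.** If $N\ge3$, then $L\ge2$. Since $a\lambda^2\le16a^3\sqrt r\le16a^2\alpha$, Theorem 2 gives the bound $80\alpha^{L-1}a^2\bar\epsilon$.

If $N=2$, use (9) with $\tau_1=0$ and $\delta=a\bar\epsilon$. Then $u=3a\bar\epsilon$ and $\|Z_1\|=c$, so the error is at most $9(a^2\bar\epsilon+a^2c\bar\epsilon^2)$.

Finally, $2ar^{1/4}\le1+a^2\sqrt r$ gives $\alpha\le1+2a+a^2r$. For $r\ge5$ we have $2(1+r^{1/4})\le r$, and so $\lambda\le a^2r$. $\blacksquare$
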